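# Ambient Diffusion by Substitution: A Short Proof of the Minimizer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *Ambient Diffusion* (Daras et al., 2023). The theorem says that, under a rank condition, the best predictor of corrupted data from a further corrupted copy is the posterior mean of the clean image. Earlier proofs expand the objective and treat its terms separately, or convert it to a weighted least-squares problem and solve that. We use instead that the difference between the losses of two predictions is affine in the clean image, so the image can be replaced by its mean. This one substitution gives both optimality and uniqueness. The proof uses no lemma and covers arbitrary corruption matrices. It needs no moments beyond those that make the statement meaningful.

## 1 Introduction

A diffusion model is normally trained by regressing clean images on noisy ones. Daras et al. [3] showed how to train one when only measurements $Ax_0$ are available, for a known random matrix $A$. The network sees a noisy image through a further corrupted matrix $\tilde A$, and its output is scored through $A$. Their Theorem 4.1 identifies the optimal network as the posterior mean of the whole image, provided that $Q=\mathbb E[A^\top A\mid\tilde A]$ has full rank.

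**Prior proofs.** We know of two routes for general matrices.

The original proof [3, Appendix A] adds and subtracts the posterior mean and splits the objective into three expectations. One tower-law computation removes the cross term. A second, under a different conditioning, evaluates the quadratic term.

The later route appears in Sechaud et al. [7, Lemma 1 and Theorem 1] and Tachella and Davies [8, Proposition 3.2]. It rewrites the objective as a weighted supervised loss and finds all solutions of the resulting least-squares problem. These are described through the pseudoinverse of $Q$, and the full-rank case follows by specialization.

For sampling masks, Millard and Chiew [5] proved an earlier result of this kind. Xu et al. [10] give a coordinatewise argument that relies on the diagonal structure of masks. Walder et al. [9, Theorem 2.17] use the cross-term expansion in a related setting with fixed masks.

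The observation we use is classical. That loss differences are affine in the outcome underlies the work of Savage [6] on eliciting means and of Banerjee, Guo and Wang [1] on Bregman predictors. Exchanging one regression target for another with the same conditional mean is also the principle of Noise2Noise [4]. Besson [2] applies Bregman optimality to self-supervised reconstruction. Our contribution is to apply the observation directly to the loss with the random matrix $A$ still inside it.

**Our contributions.**

- We prove Theorem 4.1 of [3] in full, with one conditioning and one substitution. There is no term-by-term analysis and no auxiliary minimization problem. We use no derivative, matrix square root or pseudoinverse.
- We show that the same substitution finds all minimizers when $Q$ is singular, recovering the description in [8], and that it works for Bregman losses.

## 2 Background

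Let $x_0\in\mathbb R^n$ be the clean image and let $x_t=x_0+\sigma_t\eta$, where $\eta$ is standard Gaussian noise. The time $t$ may be fixed or drawn independently. The matrices $A\in\mathbb R^{m\times n}$ and $\tilde A$ have an arbitrary joint law. As in [3], the pair $(A,\tilde A)$ is drawn independently of $(x_0,\eta,t)$. Write

$$
Z=(\tilde A,\tilde Ax_t,t),\qquad \hat x=\mathbb E[x_0\mid Z],\qquad Q=\mathbb E[A^\top A\mid \tilde A].
$$

A *predictor* is a measurable function $h=h(Z)$ with values in $\mathbb R^n$. Predictors that agree almost surely are identified. The objective of [3] is

$$
J(h)=\tfrac12\,\mathbb E\,\|A(h-x_0)\|^2 . \tag{2.1}
$$

Conditional expectations are integrals against conditional laws. We assume that $\hat x$ and $Q$ exist, meaning that these integrals converge absolutely almost surely. We also assume that $J$ is not identically infinite, since otherwise every predictor is a minimizer. These conventions are implicit in [3]. They hold, for example, when $x_0$ and $A$ have finite second moments.

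By independence, we may generate $x_0,\eta,t,\tilde A$ first and draw $A$ last, from $p(A\mid\tilde A)$. Since $Z$ is determined before this last draw and contains $\tilde A$,

$$
p(x_0,A\mid Z)=p(x_0\mid Z)\;p(A\mid\tilde A). \tag{2.2}
$$

This is the only property of the model that we use.

## 3 Method

The idea is already visible for a single pixel in random inpainting. Fix the network's input. Let $x$ be the unknown pixel value, with mean $\hat x$, and let $a\in\{0,1\}$ indicate whether the pixel is scored. Guessing $h$ instead of $\hat x$ costs an extra

$$
a(h-x)^2-a(\hat x-x)^2 .
$$

As a function of $x$, this is a difference of two parabolas of equal curvature, so it is a line. Its average is therefore its value at $x=\hat x$, namely $a(h-\hat x)^2$. If the pixel has any chance of being scored, every guess other than $\hat x$ is strictly worse on average.

Nothing here requires $a$ to be a scalar. For a matrix $A$, the two losses share the term $\|Ax\|^2$, so their difference is again affine. We never need to compute its coefficients or to evaluate either loss on its own.

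## 4 Theory

We now state the results. Appendix A contains the complete proofs.

**Theorem 4.1** (Daras et al. [3])**.** *If $Q$ has full rank almost surely, then $\hat x$ is the unique minimizer of $J$. That is, at noise level $t$ the optimal predictor is*

$$
h^*(\tilde A,\tilde Ax_t,t)=\mathbb E[x_0\mid \tilde Ax_t,\tilde A].
$$

The hypothesis holds in particular if $Q$ has full rank for every $\tilde A$ in the support, which is how [3] states it. We recall why it holds in the two examples given there.

- **Inpainting.** Each pixel is erased independently with probability $p<1$ to form $A$. Each survivor is then erased independently with probability $\delta>0$ to form $\tilde A$. Here $A^\top A=A$, and Bayes' rule gives $Q=\tilde A+q(I-\tilde A)\succeq qI$, where $q=\frac{(1-p)\delta}{p+(1-p)\delta}>0$.
- **Gaussian measurements.** The rows of $A$ are independent $\mathcal N(0,I)$ vectors, and $\tilde A$ replaces the last row $a^\top$ by zero. Then $A^\top A=\tilde A^\top\tilde A+aa^\top$, so $Q=\tilde A^\top\tilde A+I\succeq I$.

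The weighted least-squares route also describes the minimizers when $Q$ is singular. The substitution does so too, and for more general losses. For a differentiable, strictly convex $\phi:\mathbb R^m\to\mathbb R$, let

$$
D(y,u)=\phi(y)-\phi(u)-\nabla\phi(u)^\top(y-u),\qquad J_\phi(h)=\mathbb E\,D(Ax_0,Ah).
$$

By strict convexity, $D(y,u)\ge0$, with equality exactly when $y=u$. The choice $\phi=\frac12\|\cdot\|^2$ gives $J$.

**Proposition 4.2.** *Suppose that $J_\phi$ is not identically infinite. Whatever the rank of $Q$, a predictor $h$ minimizes $J_\phi$ if and only if $Q(h-\hat x)=0$ almost surely.*

The proof of Theorem 4.1 does not use this proposition.

**Limitations.** The earlier proofs are already elementary, and our gain is in the number of steps and tools. The excess-loss identity that we reach can also be read off from the computation in [3]. The cross term treated there is the centered part of our affine function, which the substitution removes without computing it. Like the original theorem, our results concern the population objective. They say nothing about finite samples or the accuracy of the approximate samplers in [3].

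## Appendix A: Proofs

**Proof of Theorem 4.1.** Let $h$ be any predictor and condition on $Z$, so that $h$ and $\hat x$ are constants. The loss difference

$$
r(x)=\|A(h-x)\|^2-\|A(\hat x-x)\|^2
$$

is affine in $x$, because $\|Ax\|^2$ cancels. Its coefficients are linear in $A^\top A$, so by (2.2) they are conditionally integrable and independent of $x_0$. We may therefore replace $x_0$ by its mean:

$$
\mathbb E[r(x_0)\mid Z]=\mathbb E[r(\hat x)\mid Z]=(h-\hat x)^\top Q\,(h-\hat x).
$$

Since $Q$ is positive semidefinite and has full rank, the right side is positive unless $h=\hat x$. Thus the conditional expected loss of $\hat x$ is at most that of $h$. Averaging these nonnegative losses over $Z$ shows that $J(\hat x)$ is the minimum of $J$, hence finite, and that $J(h)>J(\hat x)$ unless $h=\hat x$ almost surely. ∎

**Proof of Proposition 4.2.** This time condition on $(Z,A)$. The difference

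$$
r(x)=D(Ax,Ah)-D(Ax,A\hat x)
$$

is a fixed affine function of $x$, because $\phi(Ax)$ cancels. By (2.2), the conditional mean of $x_0$ is still $\hat x$, so

$$
\mathbb E[r(x_0)\mid Z,A]=r(\hat x)=D(A\hat x,Ah).
$$

Add $\mathbb E[D(Ax_0,A\hat x)\mid Z,A]$ to both sides and take expectations. All terms are nonnegative, so

$$
J_\phi(h)=J_\phi(\hat x)+\mathbb E\,D(A\hat x,Ah)\qquad\text{in }[0,\infty].
$$

Hence $J_\phi(\hat x)$ is the minimum and is finite, and $h$ attains it exactly when $A(h-\hat x)=0$ almost surely. By (2.2),

$$
\mathbb E\big[\|A(h-\hat x)\|^2\mid Z\big]=(h-\hat x)^\top Q\,(h-\hat x).
$$

Since $Q$ is positive semidefinite, the condition $A(h-\hat x)=0$ almost surely is equivalent to $Q(h-\hat x)=0$ almost surely. ∎
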